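# When Leaving a Cell Makes It Easy to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lovász cell has only $n+1$ vertices, so a learner that sees all vertex losses can compete with it at regret $O(\sqrt{T\log n})$. Under bandit feedback this advantage seems to vanish: a learner that plays the vertices has linear regret until $T\approx n$. We show that it returns if the learner may play sets outside the cell. For bounded adversarial submodular losses, the minimax bandit regret against a cell is $\widetilde\Theta(\min\{T^{2/3},\sqrt{nT}\})$. Learning therefore takes polylogarithmically many rounds in $n$, and almost all vertices are never evaluated. Two values per round give regret $\widetilde O(\sqrt T)$ for all $n$ and $T$, removing an additive term $n$ that is unavoidable inside the cell. We also identify which comparator families behave this way. Up to logarithms and the dependence on accuracy, the number of rounds needed is the squared approximate factorization norm of the family's incidence matrix.

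## 1 Introduction

The Lovász extension of a submodular function is affine on each simplex obtained by ordering the coordinates. *When Local Geometry Makes Online Learning Easy* (Anonymous, 2026) uses this to compete with a supplied simplex, or *cell*. Multiplicative weights (MW) on its chain of $n+1$ vertices has regret $O(\sqrt{T\log(n+1)})$. The bound is useful long before $T$ reaches $n$, but the algorithm reads $n+1$ losses every round.

Suppose the learner sees only the loss of the set it plays. Treating the vertices as arms gives regret of order $\min\{T,\sqrt{nT}\}$, and no method that plays only vertices does better. The cell, however, restricts only the comparator. The loss is defined on the whole cube, and submodularity ties its values on the chain to values elsewhere. We ask: *can a learner find the best vertex of a cell faster by playing outside it?*

It can, by an exponential margin. Constant average regret takes $\Omega(n)$ rounds inside the cell and $O(\log^4 n)$ rounds without that restriction.

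**Table 1.** Minimax regret against one cell, up to logarithms.

| Values per round | Confined to the cell (cf. Zuo, 2026) | Free to leave (this paper) |
|---|---|---|
| One | $\min\{T,\sqrt{nT}\}$ | $\min\{T^{2/3},\sqrt{nT}\}$ |
| Two | $\min\{T,\,n+\sqrt T\}$ | $\sqrt T$ |

The algorithm estimates a modular lower bound on the loss, in place of the vertex losses themselves. One evaluation at a level set of a tree-correlated Gaussian vector estimates this bound at all prefixes, with polylogarithmic variance. The bound can be loose, so we apply it within blocks of the chain that carry equal learner weight. Submodularity bounds the total looseness over all blocks by a constant.

The number of vertices does not explain this result. Another simplex with $n+1$ vertices in the cube requires $\Omega(n)$ rounds wherever the learner plays. Section 5.2 shows that the governing quantity is a factorization norm.

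**Relation to earlier work.** The closest result is due to Zuo (2026). For $N\le T$ ordered actions with losses of bounded variation, he obtains minimax regret $\Theta(\sqrt{NT})$ with one value and $\widetilde\Theta(\sqrt T+N)$ with two, against oblivious adversaries. A bounded submodular function has bounded variation on a chain, so his upper bounds apply here. We go below both rates by using actions off the chain. Bandit algorithms for the whole cube also compete with every cell, but their bounds are polynomial in $n$ (Hazan & Kale, 2012; Lattimore, 2024; Farzin et al., 2026). Appendix D credits the techniques we use.

## 2 Background

**Bases and the Lovász extension.** Write $g(Q)=\sum_{i\in Q}g_i$. A *base* of a submodular function $h:2^B\to\mathbb R$ is a vector $g$ with $g(Q)\le h(Q)-h(\varnothing)$ for all $Q\subseteq B$, and equality at $Q=B$. The increments of $h$ along any maximal chain form a base.

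Let $\hat h(x)=\max_g\langle g,x\rangle$, the maximum being over bases. It is attained by the *greedy base*, whose chain adds elements in decreasing order of $x$. For $x\in[0,\lambda]^B$,
$$\int_0^\lambda h(\{i:x_i\ge\theta\})\,d\theta=\lambda h(\varnothing)+\hat h(x).\tag{1}$$
These facts are standard (Bach, 2013).

**Cells.** After relabeling, a Lovász cell has vertex set $\mathcal C=\{C_0,\dots,C_n\}$, where $C_k=\{1,\dots,k\}$. Competing with the cell is the same as competing with $\mathcal C$.

## 3 Problem Setup

**Protocol and feedback.** In round $t$, an adversary who knows the past chooses a submodular $f_t:2^{[n]}\to[-1,1]$. Using fresh randomness, the learner chooses $q\in\{1,2\}$ sets simultaneously. It observes their values and pays their average $L_t$. For losses bounded by $M$, multiply all regret bounds by $M$.

**Regret.** For a family $\mathcal F\subseteq2^{[n]}$ with at least two members, put
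$$\mathrm{Reg}_T(\mathcal F)=\sum_{t=1}^TL_t-\min_{S\in\mathcal F}\sum_{t=1}^Tf_t(S).$$
Let $\mathcal R_T^{(q)}(\mathcal F)$ be the minimax expected regret. A learner is *confined* if it plays only members of $\mathcal F$. Our upper bounds allow adaptive adversaries, and our lower bounds use oblivious ones. All implied constants are absolute.

**Definition 3.1 (Factorization).** Let $\gamma_\delta(\mathcal F)$ be the least $\gamma\ge1$ for which there are Euclidean vectors with
$$\|w_i\|\le1,\qquad\|v_S\|\le\gamma,\qquad\big|\langle w_i,v_S\rangle-\mathbb 1\{i\in S\}\big|\le\delta\qquad(i\in[n],\ S\in\mathcal F).$$
This is the approximate factorization norm of the incidence matrix, truncated below at one. It is at most $\sqrt n$.

## 4 Cell-Local Upper Bounds

### 4.1 Supplied-cell guarantee

**Theorem 4.1 (One value per round).** *For all $n,T\ge1$,*
$$\mathcal R^{(1)}_T(\mathcal C)=O\Big(\min\big\{T^{2/3}\log^{4/3}(n+1),\ \sqrt{nT\log(n+1)}\big\}\Big).$$

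The second term is the usual bandit bound. The first comes from Algorithm 1, which we now construct.

### 4.2 Probes and blocks

**Tree vectors.** Let $d=\lceil\log_2(n+1)\rceil$. Give an orthonormal vector $e_I$ to each dyadic interval $I=(a2^l,(a+1)2^l]$ that meets $[n]$ and has $0\le l<d$. The binary expansion of $k$ partitions $C_k$ into a collection $\mathcal D_k$ of at most $d$ such intervals. Set
$$w_i=d^{-1/2}\sum_{I\ni i}e_I,\qquad v_k=d^{1/2}\sum_{I\in\mathcal D_k}e_I.\tag{2}$$
Then $\|w_i\|=1$, $\|v_k\|\le d$ and $\langle w_i,v_k\rangle=\mathbb 1\{i\le k\}$. In particular $\gamma_0(\mathcal C)\le d$.

**Probes.** A probe is specified by a set $B\subseteq[n]$, vectors $w_i$ of norm at most one, a center $x\in[0,1]^B$, and numbers $\gamma\ge1$ and $\kappa\ge0$. Put
$$R=\sqrt{2\log\big(\gamma(8n+\kappa+2)T\big)},\qquad\lambda=(\kappa+2)R.$$
Draw a standard Gaussian vector $Z$ and an independent $\theta$ uniform on $[-R,(\kappa+1)R]$. Define
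$$Q=\{i\in B:\kappa Rx_i+\langle w_i,Z\rangle\ge\theta\},\qquad Y(v)=\lambda\,\mathrm{clip}\langle Z,v\rangle,\tag{3}$$
where clipping is to $[-R\gamma,R\gamma]$.

**Lemma 4.2 (One value estimates a base).** *Every submodular $h:2^B\to[-1,1]$ has a base $g$ such that the following hold for all $\|v\|\le\gamma$.*

(a) $\mathbb EY(v)=0$, $\ \mathbb EY(v)^2\le\lambda^2\gamma^2$, *and* $|Y(v)|\le\lambda R\gamma$.

(b) $\big|\mathbb E[h(Q)Y(v)]-\sum_{i\in B}g_i\langle w_i,v\rangle\big|\le1/T$.

(c) *If $\kappa>0$, then* $\mathbb Eh(Q)\le h(\varnothing)+\langle g,x\rangle+16/\kappa$.

Appendix A.2 gives the proof. For the chain we use the vectors (2) with $\gamma=d$ and $\kappa=0$, so no center is needed.

**Blocks.** Given a positive distribution $p$ on $\{0,\dots,n\}$ and an integer $m\ge1$, define
$$k(u)=\min\Big\{k:\sum_{i\le k}p(i)\ge u\Big\},\qquad A_b=C_{k(b/m)}\quad(0\le b\le m).$$
Block $b\in\{0,\dots,m-1\}$ is $B_b=A_{b+1}\setminus A_b$, which may be empty. To *probe block $b$* is to draw (3) with $B=B_b$ and play $A_b\cup Q$. This set need not lie on the chain.

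Let $\mu$ be the law of $(k(U),\lfloor mU\rfloor)$ for $U$ uniform on $[0,1)$. Its marginals are $p$ and the uniform distribution. Moreover,
$$\mu(k,c)>0\quad\Longrightarrow\quad A_c\subseteq C_k\subseteq A_{c+1}.\tag{4}$$

**Algorithm 1: MW with block probes.** Start with $p$ uniform. In each round:

1. Form the blocks and $\mu$ from $p$. Draw a uniform block $b$ and a fair coin.
2. On heads, play $A_b$ and set $X(k,c)=2m\,\mathbb 1\{c=b\}f_t(A_b)$.
3. On tails, probe block $b$. With $S$ the set played, set $X(k,c)=2m\,\mathbb 1\{c=b\}f_t(S)Y(v_k)$.
4. Set $\hat\ell(k)=\sum_c\mu(k,c)X(k,c)/p(k)$. Replace $p(k)$ by $p(k)/(1+\eta\hat\ell(k))$ and normalize.

The rate $\eta$ is specified in Lemma B.1.

*Proof of Theorem 4.1.* First play $C_K$ with $K\sim p$, and use $\hat\ell(k)=(f_t(C_k)+1)\mathbb 1\{K=k\}/p(k)$. Lemma B.1 with $\beta=H=0$ and $V=4(n+1)$ gives the second bound. For $T>n^3$ this implies the first.

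For $T\le n^3$, use Algorithm 1 and put $\Lambda=R^2d^2\log(n+1)=O(\log^4(n+1))$. The estimate $X(k,c)$ has mean $\ell(k,c)$, as defined in (6). Lemma 4.2(a) gives
$$|X|\le4mR^2d,\qquad\mathbb EX^2\le2m(1+4R^2d^2)\le10mR^2d^2.$$
By Lemma B.2 the expected regret is at most
$$12T/m+2+4\sqrt{10m\Lambda T}+16m\Lambda.$$
If $T\ge\Lambda$, the choice $m=\lceil(T/\Lambda)^{1/3}\rceil$ makes this $O(\Lambda^{1/3}T^{2/3})$. Otherwise the trivial bound $2T$ suffices. □

### 4.3 Two values per round

A second value lets the learner measure differences, which removes the factor $m$ from the average variance.

**Theorem 4.3.** *For all $n,T\ge1$,*
$$\mathcal R_T^{(2)}(\mathcal C)=O\big(\sqrt T\,\log(2nT)\log^{3/2}(n+1)\big).$$

The gain does not rely on outside sets having smaller losses. Their values locate a good vertex of the cell itself.

**Corollary 4.4 (Finding the best prefix).** *Let $f:2^{[n]}\to[-1,1]$ be submodular and $0<\varepsilon\le1$. With $O(\varepsilon^{-2}\log^2(2n/\varepsilon)\log^3(n+1))$ value queries, one can output an index $K$ such that*
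$$\mathbb Ef(C_K)\le\min_kf(C_k)+\varepsilon.$$
*If only chain sets may be queried, $\Omega(n)$ queries are needed for $\varepsilon=1/4$.*

Appendix B.3 proves the upper bounds, and Appendix C.2 the last statement.

### 4.4 Epochs and games

**Corollary 4.5.** *Fix $E$ epochs with one cell each, announced when the epoch begins. With one value per round, the expected sum of the epoch regrets can be made*
$$O\Big(\min\big\{E^{1/3}T^{2/3}\log^{4/3}(n+1),\ \sqrt{nET\log(n+1)}\big\}\Big).$$
*With two values it can be made $O(\sqrt{ET}\log(2nT)\log^{3/2}(n+1))$.*

*Proof.* Restart at each boundary and use doubling horizons. A truncated run can be padded with zero losses. Sum the geometric series within each epoch, then use concavity across epochs. □

The one-value bound extends to the submodular–concave games of Anonymous (2026), because the losses $f_t(\cdot,y_t)$ form an adaptive sequence. If the maximizer keeps its supergradient feedback, its restarted projected ascent adds $4L_yD_{\mathcal Y}\sqrt{ET}$, as in that paper. Here $L_y$ bounds the supergradients and $D_{\mathcal Y}$ is the diameter of the maximizer's domain.

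## 5 Lower Bounds and the Factorization Principle

### 5.1 The rates are sharp up to logarithms

**Theorem 5.1.** *For all $n,T\ge1$,*
$$\mathcal R_T^{(1)}(\mathcal C)=\Omega\Big(\min\big\{T,\ T^{2/3}\log^{2/3}(2+nT^{-1/3}),\ \sqrt{nT}\big\}\Big),\qquad\mathcal R_T^{(2)}(\mathcal C)=\Omega(\sqrt T).$$
*Confined learners have worst-case expected regret $\Omega(\min\{T,\sqrt{nT}\})$ with one value and $\Omega(\min\{T,n+\sqrt T\})$ with two.*

The construction in Appendix C.2 charges a set for the width of the interval in which it mixes members and nonmembers. That width also bounds what the set reveals about a hidden good vertex. Every loss used is submodular on the whole cube. Repeating the construction on balanced epochs shows that Corollary 4.5 is also tight up to logarithms.

### 5.2 General comparator families

Let $\tau_\varepsilon(\mathcal F)$ be the least $T$ for which $\mathcal R^{(1)}_T(\mathcal F)\le\varepsilon T$.

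**Theorem 5.2 (Factorization principle).** *For every $\mathcal F$ and $\delta\ge0$,*
$$\mathcal R_T^{(1)}(\mathcal F)\le8\delta T+O\Big(\big(\gamma_\delta(\mathcal F)^2\log(2nT)\log|\mathcal F|\big)^{1/4}\,T^{3/4}\Big).\tag{5}$$
*For $0<\varepsilon\le1$,*
$$\frac{\gamma_{8\varepsilon}(\mathcal F)^2}{16}\ \le\ \tau_\varepsilon(\mathcal F)\ \le\ O\Big(\gamma_{\varepsilon/16}(\mathcal F)^2\,\varepsilon^{-4}\log(2n/\varepsilon)\log|\mathcal F|\Big).$$

Appendix B.4 turns a factorization into a learner. Appendix C.3 recovers a factorization from the second-moment matrix of any successful learner's plays. That direction uses only affine losses.

### 5.3 Comparison with the vertex count

**Corollary 5.3.** *Let $n=2^d-1$ and $\varepsilon=1/32$.*

(a) *A Lovász cell has $\tau_\varepsilon=O(d^4)$. Another simplex with $n+1$ vertices in $\{0,1\}^n$ has $\tau_\varepsilon\ge n/256$.*

(b) *Every union of $K\le n$ Lovász cells has $\tau_\varepsilon=O(Kd^4)$, and some such union has $\tau_\varepsilon\ge K/256$.*

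Appendix C.4 gives the proof. With full information, all these families are learned in $O(d)$ rounds. Under bandit feedback, knowing only a shortlist of $K$ candidate cells costs a factor of about $K$.

## 6 Conclusion

Polylogarithmic dependence on the size of a Lovász cell survives bandit feedback, provided the learner explores outside the cell. We determined the resulting rates for one and two values per round up to logarithms. The property responsible is the small factorization norm of a chain.

# Appendix

## A Structural Foundations

### A.1 Total oscillation

**Lemma A.1.** *Let $f:2^B\to[-1,1]$ be submodular.*

(a) *Every base has $\|g\|_1\le4$. Hence $\hat f$ is $4$-Lipschitz in $\ell_\infty$.*

(b) *For $A_0\subseteq\dots\subseteq A_m$, put $\omega_b=\max_{A_b\subseteq S\subseteq A_{b+1}}|f(S)-f(A_b)|$. Then $\sum_{b<m}\omega_b\le4$.*

*Proof.* With $P=\{i:g_i>0\}$,
$$\|g\|_1=2g(P)-g(B)\le2f(P)-f(\varnothing)-f(B)\le4.$$
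For (b), insert a maximizing set between each $A_b$ and $A_{b+1}$, and extend the result to a maximal chain. Its increments form a base whose $\ell_1$ norm is at least $\sum_b\omega_b$. □

### A.2 Proof of Lemma 4.2

Part (a) holds because clipping is odd and does not increase absolute values. Parts (b) and (c) are immediate for empty $B$, so assume $B\ne\varnothing$.

**The base.** Let $W$ have rows $w_i$, $i\in B$, and put $y(z)=\kappa Rx+Wz+R\mathbf 1$. Let $g(z)$ be the greedy base for $y(z)$, with ties broken by index. Then $g=\mathbb Eg(Z)$ is a base. Let $\Pi$ be the coordinatewise projection onto $[0,\lambda]^B$. By (1),
$$\Psi(z):=\lambda\,\mathbb E[h(Q)\mid Z=z]=\lambda h(\varnothing)+\hat h(\Pi y(z)).$$
We have $|\Psi|\le\lambda$. Since $\|Wz\|_\infty\le\|z\|$, the function $\Psi$ is $4$-Lipschitz in Euclidean norm.

**Part (b).** On the open set $\{z:\|Wz\|_\infty<R\}$ the projection is inactive, so $\nabla\Psi(z)=W^\top g(z)$ almost everywhere there. The complement has probability at most $ne^{-R^2/2}$, and both vectors have norm at most $4$. Gaussian integration by parts gives
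$$\big|\mathbb E[\Psi(Z)\langle Z,v\rangle]-\langle g,Wv\rangle\big|=\big|\mathbb E\langle\nabla\Psi(Z)-W^\top g(Z),v\rangle\big|\le8\gamma ne^{-R^2/2}.$$
Also $\mathbb E[h(Q)Y(v)]=\mathbb E[\Psi(Z)\,\mathrm{clip}\langle Z,v\rangle]$. Clipping changes the expectation by at most
$$\lambda\gamma\int_R^\infty e^{-u^2/2}\,du\le(\kappa+2)\gamma e^{-R^2/2}.$$
The two error bounds sum to $1/T$.

**Part (c).** We have $\mathbb E\|WZ\|_\infty\le\sqrt{2\log(2n)}\le R$ and $\|\Pi y(z)-\lambda x\|_\infty\le\|Wz\|_\infty+R$. Therefore
$$\mathbb Eh(Q)\le h(\varnothing)+\hat h(x)+8R/\lambda.$$
The base $g(z)$ is also greedy for $x+Wz/(\kappa R)$. Applying Lemma A.1(a) twice gives
$$\langle g(z),x\rangle\ge\hat h(x)-8\|Wz\|_\infty/(\kappa R).$$
Take expectations and use $R/\lambda\le1/\kappa$. □

## B Proofs: Upper Bounds

Write $\mathbb E_t$ for expectation given the past and $f_t$.

### B.1 Multiplicative weights with optimistic estimates

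**Lemma B.1.** *Let $N=|\mathcal F|$. Start with $p_1$ uniform and update $p_{t+1}(S)\propto p_t(S)/(1+\eta\hat\ell_t(S))$. Suppose that $\hat\ell_t\ge-H$, that $\mathbb E_t\langle p_t,\hat\ell_t^{\,2}\rangle\le V$, and that for all $S\in\mathcal F$,*
$$\mathbb E_tL_t-f_t(S)\le\mathbb E_t\big[\langle p_t,\hat\ell_t\rangle-\hat\ell_t(S)\big]+\beta.$$
*Then $\eta=\min\{1/(2H),\sqrt{\log N/(VT)}\}$, with $1/0=\infty$, gives*
$$\mathbb E\,\mathrm{Reg}_T(\mathcal F)\le\beta T+4\sqrt{VT\log N}+4H\log N.$$

*Proof.* Put $\bar\ell_t=\mathbb E_t\hat\ell_t$ and $D(S)=\prod_t(1+\eta\hat\ell_t(S))e^{-\eta\bar\ell_t(S)}$. Each factor is positive and has conditional mean at most one. Hence $\mathbb ED(S)\le1$, and Jensen's inequality gives $\mathbb E\max_S\log D(S)\le\log N$.

For $z\ge-1/2$ we have $1/(1+z)\le1-z+2z^2$. Comparing the final unnormalized weight of any $S$ with the total weight gives
$$\frac1N\prod_t\frac1{1+\eta\hat\ell_t(S)}\le\exp\Big(-\eta\sum_t\langle p_t,\hat\ell_t\rangle+2\eta^2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle\Big).$$
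Thus, pathwise and for every $S$,
$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\bar\ell_t(S)\big)\le\frac{\log N+\log D(S)}\eta+2\eta\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle.$$
Apply this to the best set in hindsight and take expectations. The expected regret is at most $\beta T+2\log N/\eta+2\eta VT$. Substituting $\eta$ proves the claim. □

### B.2 The block reduction

Fix a round, write $f=f_t$, and let $S^c$ be a probe of block $c$. Define
$$\ell(k,c)=f(A_c)+\mathbb E_t[f(S^c)Y(v_k)].\tag{6}$$

**Lemma B.2.** *Suppose that in every round:*

(i) *each played set lies between $A_b$ and $A_{b+1}$ for some uniformly distributed $b$;*

(ii) *$\mathbb E_tX(k,c)=\ell(k,c)-a$, where $a$ does not depend on $(k,c)$;*

(iii) *$|X|\le H$ and $\sum_{k,c}\mu(k,c)\,\mathbb E_tX(k,c)^2\le V$.*

*Then the update in step 4 of Algorithm 1 gives*
$$\mathbb E\,\mathrm{Reg}_T(\mathcal C)\le12T/m+2+4\sqrt{VT\log(n+1)}+4H\log(n+1).$$

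*Proof.* Apply Lemma 4.2 to $h(Q)=f(A_c\cup Q)$ on $B_c$, and let $g$ be the resulting base. Then $\ell(k,c)$ is within $1/T$ of $f(A_c)+g(C_k\cap B_c)$.

For every $Q\subseteq B_c$, we have $g(Q)\le f(A_c\cup Q)-f(A_c)$ and $g(Q)=g(B_c)-g(B_c\setminus Q)\ge-2\omega_c$. By (4), on the support of $\mu$,
$$f(A_c)-2\omega_c-1/T\ \le\ \ell(k,c)\ \le\ f(C_k)+1/T.$$
Put $\bar f=m^{-1}\sum_{c<m}f(A_c)$. Averaging and using Lemma A.1(b) and (i),
$$\mathbb E_t\hat\ell(k)+a\le f(C_k)+\frac1T,\qquad\mathbb E_t\langle p,\hat\ell\rangle+a\ge\bar f-\frac8m-\frac1T,\qquad\mathbb E_tL_t\le\bar f+\frac4m.$$
So $\beta=12/m+2/T$ is admissible in Lemma B.1. Finally, $\hat\ell(k)$ is a weighted average of the $X(k,c)$. Hence $|\hat\ell|\le H$, and $\mathbb E_t\langle p,\hat\ell^{\,2}\rangle\le V$ by Jensen's inequality. □

### B.3 Proofs of Theorem 4.3 and Corollary 4.4

**Sampling.** Let $m=2^J$. Let $I_j(b)$ be the dyadic subinterval of $\{0,\dots,m-1\}$ of size $2^j$ that contains $b$. Independently draw a uniform block $b$ and a uniform level $j\in\{0,\dots,J\}$. Play $A_b$ and a second set $S$, chosen as follows.

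- If $j=0$, let $S$ be a probe of block $b$, and set
$$X(k,c)=(J+1)m\,\mathbb 1\{b=c\}\,\big(f(S)-f(A_b)\big)\,Y(v_k).$$
- If $j\ge1$, let $S=A_{b'}$ with $b'$ uniform in $I_j(b)$, and set
$$X(k,c)=(J+1)m2^{1-j}\,\mathbb 1\{b\in I_{j-1}(c)\}\,\big(f(A_b)-f(S)\big).$$

Both $b$ and $b'$ are marginally uniform, so condition (i) of Lemma B.2 holds.

**Mean.** Let $\bar f(I)$ be the average of $f(A_b)$ over $b\in I$. Since $\mathbb EY=0$, level zero contributes $\ell(k,c)-f(A_c)$ to $\mathbb E_tX(k,c)$. Level $j\ge1$ contributes $\bar f(I_{j-1}(c))-\bar f(I_j(c))$. The sum telescopes to $\ell(k,c)-\bar f$, which is condition (ii).

**Second moment.** Write $\omega(I)=\sum_{b\in I}\omega_b$. Averaged under $\mu$, level zero contributes at most
$$4(J+1)R^2d^2\sum_c\omega_c^2\le64(J+1)R^2d^2.$$
Level $j\ge1$ contributes at most
$$\frac1m\sum_c(J+1)m2^{1-j}\,\omega(I_j(c))^2=2(J+1)\sum_{I\text{ dyadic},\,|I|=2^j}\omega(I)^2\le32(J+1).$$
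So (iii) holds with $V=(J+1)(64R^2d^2+32J)$ and $H=4(J+1)mR^2d$.

**Tuning.** Put $L=\log(2nT)$. If $\sqrt T<Ld$, the trivial bound suffices. Otherwise let $m$ be the least power of two that is at least $\sqrt T/(Ld)$. Then $J+1$ and $R^2$ are $O(L)$, and Lemma B.2 gives regret $O(Ld^{3/2}\sqrt T)$. This proves Theorem 4.3.

**The best prefix.** Run this algorithm with $f_t=f$, and output the set $A_b$ of a uniformly random round. In each round its conditional mean value is $\bar f\le\mathbb E_tL_t+4/m$. Its expected error is therefore $O(Ld^{3/2}/\sqrt T)$. This is at most $\varepsilon$ for the number of queries in Corollary 4.4. □

### B.4 Upper bounds in Theorem 5.2

Take vectors attaining $\gamma=\gamma_\delta(\mathcal F)$, and put $\Lambda=\gamma^2\log(2nT)\log|\mathcal F|$. We may assume $T\ge\Lambda$, since (5) is trivial otherwise. Let $\kappa=(T/\Lambda)^{1/4}\ge1$, so that $R^2=O(\log(2nT))$.

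In each round, draw (3) with $B=[n]$ and $x=\sum_Sp_t(S)\mathbf 1_S$. Play $Q$ and set $\hat\ell_t(S)=f_t(Q)Y(v_S)$.

By Lemmas 4.2(b) and A.1(a), $\mathbb E_t\hat\ell_t(S)$ is within $4\delta+1/T$ of $g(S)$. By Lemma 4.2(c) and the base inequality,
$$\mathbb E_tf_t(Q)-f_t(S)\le\sum_{S'}p_t(S')g(S')-g(S)+16/\kappa.$$
Lemma B.1 therefore applies with $\beta=8\delta+2/T+16/\kappa$, $V=\lambda^2\gamma^2$ and $H=\lambda R\gamma$. It gives regret
$$8\delta T+O\big(T/\kappa+\kappa\sqrt{\Lambda T}+\kappa\Lambda\big),$$
which is (5).

For the bound on $\tau_\varepsilon$, take $\delta=\varepsilon/16$. Since $\gamma^2\le n$ and $\log|\mathcal F|\le n$, the stated horizon is polynomial in $2n/\varepsilon$. Hence $\log(2nT)=O(\log(2n/\varepsilon))$ at that horizon. □

## C Proofs: Lower Bounds

### C.1 A testing lemma

Fix a one-value learner with plays $S_t$, and a submodular $\rho:2^{[n]}\to[0,1]$. The *null instance* is $f_t=(\rho+\sigma_t)/2$, with independent fair signs $\sigma_t$. Write $\mathbb E_0$ for expectation under it.

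**Lemma C.1.** *Let $\phi\in\mathbb R^n$ satisfy $\|\phi\|_1\le1$ and $|\phi(S)|\le\alpha\le1/2$ for all $S$. Let $S^\star\in\mathcal F$ have $\rho(S^\star)=0$, and put $\Phi=\sum_t\mathbb E_0\phi(S_t)^2$. Some i.i.d. adversary forces*
$$\mathbb E\,\mathrm{Reg}_T(\mathcal F)\ge\frac T2\Big(-\phi(S^\star)-\sqrt{\Phi/T}-\alpha\sqrt{2\Phi}\Big).$$

*Proof.* Let $\chi_i(S)=2\cdot\mathbb 1\{i\in S\}-1$. Then $\phi(S)=\frac12\sum_i\phi_i\chi_i(S)+\frac12\sum_i\phi_i$, and the absolute values of these coefficients sum to at most one. So $\phi$ is the mean of a random function $\psi\in\{\pm1,\pm\chi_1,\dots,\pm\chi_n\}$.

Use $f_t=(\rho+\psi_t)/2$ with independent copies $\psi_t$, and write $\mathbb E_1$ for expectation. These losses are submodular and bounded by one.

In both instances an observation is equivalent to a sign. Its conditional mean is $0$ under the null and $\phi(S_t)$ under the alternative. By the chain rule, the laws of the transcript satisfy
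$$\mathrm{KL}(P_0\|P_1)=-\tfrac12\sum_t\mathbb E_0\log\big(1-\phi(S_t)^2\big)\le\Phi.$$
The average $\bar\phi=T^{-1}\sum_t\phi(S_t)$ lies in $[-\alpha,\alpha]$. The Pinsker and Cauchy–Schwarz inequalities give
$$\mathbb E_1\bar\phi\ge\mathbb E_0\bar\phi-\alpha\sqrt{2\Phi}\ge-\sqrt{\Phi/T}-\alpha\sqrt{2\Phi}.$$
Since $\rho\ge0=\rho(S^\star)$, the expected regret is at least $\frac T2(\mathbb E_1\bar\phi-\phi(S^\star))$. □

### C.2 Proof of Theorem 5.1

**The $\sqrt T$ floor.** The losses $\sigma_t|S|/n$ force expected regret $\frac12\mathbb E|\sum_t\sigma_t|\ge\sqrt T/(2\sqrt3)$ under any feedback (Anonymous, 2026, Proposition 5.1). This proves the bound on $\mathcal R^{(2)}_T$, and every claim when $n<10^4$. Assume from now on that $n\ge10^4$.

**The penalty.** With $\max\varnothing=0$ and $\min\varnothing=n+1$, let
$$\rho(S)=\frac{\max S-\min S^c+1}{n}\in[0,1].$$
The function $\max S$ is submodular. So is $n+1-\min S^c$, which is a maximum of positive weights over $S^c$. Thus $\rho$ is submodular, and it vanishes on $\mathcal C$. The null instance gives expected regret $\Delta/2$, where $\Delta=\sum_t\mathbb E_0\rho(S_t)$.

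**The alternatives.** Fix an integer $1\le r\le n/10^4$ and let $s_r=\sum_{a=1}^r(2a-1)^{-1}$. For $r\le j\le n-r$, define $g^j\in\mathbb R^n$ by
$$g^j_{j+a}=-g^j_{j+1-a}=\frac1{(2a-1)s_r}\qquad(1\le a\le r),$$
with all other entries zero. Then $\|g^j\|_1=2$, $|g^j(S)|\le1$ and $g^j(C_j)=-1$. We claim that every $S$ satisfies
$$\sum_jg^j(S)^2\le36\,(n\rho(S)+4r)/s_r^2.\tag{7}$$

A nonzero term requires the support of $g^j$ to meet both $S$ and $S^c$. That support then lies in $[\min S^c-2r+1,\ \max S+2r-1]$, which contains fewer than $n\rho(S)+4r$ integers. Let $u\in\ell_2(\mathbb Z)$ be the indicator of the part of $S$ in this interval. Each nonzero $g^j(S)$ equals $\langle g^j,u\rangle$.

The $g^j$ are translates of one vector, so Parseval's identity gives
$$\sum_jg^j(S)^2\le\frac{4\|u\|^2}{s_r^2}\,\sup_\vartheta\Big|\sum_{a=1}^r\frac{\sin((2a-1)\vartheta)}{2a-1}\Big|^2.$$
By symmetry it suffices to consider $0<\vartheta\le\pi/2$. Terms with $a\le1/\vartheta$ contribute at most $1$ in absolute value. Since $\sum_{a\le A}\sin((2a-1)\vartheta)=\sin^2(A\vartheta)/\sin\vartheta$, summation by parts bounds the remaining terms by $\vartheta/\sin\vartheta\le\pi/2$. The sine sum is thus at most $3$ in absolute value, which proves (7).

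There are at least $n/2$ choices of $j$. One of them therefore satisfies
$$G:=\sum_t\mathbb E_0\,g^j(S_t)^2\le72\,(\Delta+4rT/n)/s_r^2.\tag{8}$$

**The tradeoff.** Let $D=\min\{T,\ (s_rT)^{2/3},\ s_r\sqrt{nT/r}\}$. If $\Delta\ge D/10^4$, the null instance gives regret $\Omega(D)$.

Otherwise (8) gives both $G\le T/16$ and $G\le289\,T^2/D^2$. Apply Lemma C.1 with $\alpha=D/(100T)$, $\phi=\alpha g^j$ and $S^\star=C_j$. The regret is at least
$$\frac{\alpha T}2\Big(1-\sqrt{G/T}-\alpha\sqrt{2G}\Big)\ge\frac{\alpha T}4=\frac D{400}.$$

Now put $z=nT^{-1/3}$ and $r=\max\{1,\lfloor z/10^4\rfloor\}$. Then $s_r\ge\frac12\log(2r+1)=\Omega(\log(2+z))$. If $r=1$, the third term of $D$ is $\sqrt{nT}$. If $r>1$, then $r\le z$, so the third term is at least the second. This proves the bound on $\mathcal R^{(1)}_T$.

**Confined learners.** With one value, $\Delta=0$. The same calculation then applies with $r=1$ and $D=\min\{T,\sqrt{nT}\}$.

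With two values, draw $j$ uniformly from $[n-1]$ and use $f(S)=\mathbb 1\{j+1\in S\}-\mathbb 1\{j\in S\}$ in every round. On the chain this equals $-1$ at $C_j$ and zero elsewhere. Hence $s$ chain queries find $C_j$ with probability at most $s/(n-1)$. The regret is $\Omega(\min\{T,n\})$, which combines with the $\sqrt T$ floor. Counting the output as one more query also proves the last statement of Corollary 4.4.

**Several epochs.** Choose the hard distributions one epoch at a time. Once the earlier ones are fixed, their history acts as internal randomness of the learner. The bounds for the epochs therefore add. □

### C.3 Lower bound in Theorem 5.2

Put $\delta=8\varepsilon$ and suppose that $\gamma:=4\sqrt T<\gamma_\delta(\mathcal F)$. Fix any learner, take $\rho=0$, and define
$$\Sigma=\frac1T\sum_t\mathbb E_0\big[\mathbf 1_{S_t}\mathbf 1_{S_t}^\top\big],\qquad W=\Sigma^{1/2}.$$
The rows of $W$ have norm at most one. By Definition 3.1, some $S^\star\in\mathcal F$ has its indicator outside the compact convex set $\{Wv+e:\|v\|\le\gamma,\ \|e\|_\infty\le\delta\}$. Separation gives a vector $g$ with
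$$g(S^\star)>\gamma\|Wg\|+\delta\|g\|_1.$$
Scale it so that $g(S^\star)=\delta$. Then $\|g\|_1\le1$ and $\|Wg\|\le\delta/\gamma$.

Apply Lemma C.1 with $\phi=-g/2$ and $\alpha=1/2$. Here $\Phi=T\|Wg\|^2/4\le\delta^2/64$, so the regret is at least
$$\frac{\delta T}2\Big(\frac12-\frac18-\frac{\sqrt2}{16}\Big)\ge\frac{\delta T}7>\varepsilon T.$$
Hence $\mathcal R_T^{(1)}(\mathcal F)\le\varepsilon T$ implies $\gamma_{8\varepsilon}(\mathcal F)\le4\sqrt T$. □

### C.4 Proof of Corollary 5.3

For $K$ cells, place their tree vectors in orthogonal spaces. Concatenate the element vectors with weight $K^{-1/2}$, and multiply each set vector by $K^{1/2}$. This gives $\gamma_0\le d\sqrt K$, and Theorem 5.2 gives the upper bounds.

For the lower bounds, identify $[n]$ with $\mathbb F_2^d\setminus\{0\}$ and let $S_a=\{i:a\cdot i=1\}$ for $a\in\mathbb F_2^d$. These $n+1$ sets are pairwise equidistant, so they are the vertices of a regular simplex.

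Choose any $K$ nonzero values of $a$, and consider a family containing those sets. Up to sign, $(\chi_i(S_a))_{a,i}$ is a submatrix of a Hadamard matrix, so its operator norm is at most $\sqrt{n+1}$. Any vectors as in Definition 3.1 satisfy
$$K(n+1)\big(\tfrac12-\delta\big)\le\sum_{a,i}\chi_i(S_a)\langle w_i,v_{S_a}\rangle\le\sqrt{n+1}\cdot\sqrt n\cdot\gamma\sqrt K.$$
Thus $\gamma_{1/4}\ge\sqrt K/4$, and $\tau_{1/32}\ge K/256$. For (a), take $K=n$. For (b), pass a maximal chain through each of the $K$ sets. □

## D Related Work and Positioning

**Cells and ordered actions.** The supplied-cell benchmark and the restart scheme come from Anonymous (2026); see also Li et al. (2026). Telescoping differences between two plays with prescribed marginals is the idea of Zuo (2026), and the levels $j\ge1$ in Appendix B.3 are a dyadic version of it. Our addition is the off-chain probe, which lets the telescoping stop at about $\sqrt T$ blocks however large $n$ is. Zuo also proves an $\Omega(\min\{\sqrt{NT},T^{2/3}\})$ bound for a different feedback model, in which all actions lie on the chain.

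**Submodular and convex optimization.** Lemma A.1(a) is known (Jegelka & Bilmes, 2011; Hazan & Kale, 2012). One-point estimation of a smoothed gradient is standard (Flaxman et al., 2005). Chakrabarty et al. (2023) combine Gaussian smoothing with the $\ell_\infty$-Lipschitz property of the Lovász extension. Farzin et al. (2026) round an isotropically perturbed point with a threshold drawn from a fixed range, as we do with a correlated perturbation in (3).

Chakrabarty et al. (2017) and Axelrod et al. (2020) maintain subgradients cheaply, but their algorithms use at least order $n$ queries in total. The recent $n^{3/2}\sqrt T$ rate for bandit convex optimization (Bakhtiari et al., 2026) is likewise uninformative for $T\le n$. The exponential-moment step in Lemma B.1 follows the style of Neu (2015).

**Factorization and costly exploration.** The vectors (2) are the binary-tree factorization from private counting (Dwork et al., 2010; Chan et al., 2011). Edmonds et al. (2020) characterize non-interactive locally private learning by the approximate factorization norm. Theorem 5.2 is an analogue for adaptive bandit learners and nonlinear losses. The vectors $g^j$ are truncated Hilbert kernels, the classical test vectors for triangular matrices (Kwapień & Pełczyński, 1970). A similar transition from $T^{2/3}$ to $\sqrt{nT}$, caused by informative but costly actions, occurs in sparse linear bandits (Hao et al., 2020).

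## E Scope Summary

The rates for one cell are tight only up to logarithms. For example, when $\log^4n\le T\le n^2$, the one-value regret lies between orders $T^{2/3}\log^{2/3}n$ and $T^{2/3}\log^{4/3}n$. For general families, we do not know whether the exponent $3/4$ in (5) can be lowered to $2/3$.

The lower bounds concern learners that observe set values, and do not cover exact evaluations of the Lovász extension at fractional points. Corollary 4.4 bounds the number of queries; the algorithm still maintains $n+1$ weights.
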